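# Rigidity of Mirror Descent Dynamics: A Sharp Regret Threshold at $T^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a population in a routing game whose next distribution over paths is a continuous function of its current distribution and its last loss vector, and which never moves in a direction that increases that loss. We show that small regret forces any such rule to be mirror descent. If its worst-case regret over $T$ rounds is $R$, then away from the boundary of the simplex the rule is mirror descent for a single Bregman divergence, up to errors $O(R^{4/3}/T)$ in the distributions and $O(R/T)$ in the losses. With three or more paths, the order $R^{4/3}/T$ is attained for all $R$ between $\sqrt T$ and $T^{3/4}$. In particular, regret $o(T^{3/4})$ forces mirror descent, while an explicit quadratic penalty has regret $O(T^{3/4})$ and stays at constant distance from every mirror descent.

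## I. INTRODUCTION

Regret bounds are a standard way to prove convergence in routing games. In [3], Blum et al. show that sublinear regret drives the time-averaged flows to equilibrium. In [10], Krichene, Krichene and Bayen let each population minimize its last observed loss plus a Bregman divergence from its current distribution. They bound the regret of this update and deduce convergence rates.

One population in the first experiment of [10] uses the penalty $\frac12\|x-y\|_1^2$, which is not a Bregman divergence. Yet the simulation behaves as the theory predicts. This raises a question: *which penalties, and more generally which updates that remember only the current distribution, have small regret?*

Several results bear on it. In [14], Srebro et al. show that some mirror descent is always nearly optimal, which does not constrain other algorithms. In [8], Gofer and Mansour characterize gradients of potentials by nonnegative regret, among algorithms already assumed to be functions of the cumulative loss. Gunasekar et al. [9] extend mirror descent to smooth Riemannian metrics, and observe that a dual variable exists only for Hessian metrics. Ghai et al. [7] bound the regret of reparameterized gradient descent under a Hessian condition, by viewing it as a perturbed mirror descent. Closest to our question, Barakat et al. [1] give a reparameterization that violates this condition and has linear regret, by driving the iterates around a loop. Soleymani et al. [13] use loops to characterize the deviations against which mirror descent itself has no regret.

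In this paper, we assume no metric, differentiability or small step size, and we construct the mirror map from a regret bound at a single horizon. To our knowledge, neither such a converse nor a threshold for it was known. We define the class of updates in Section II, prove the converse in Section III, and show that it is sharp in Section IV.

### A. A population in the routing game

Consider a population of unit mass with $n\ge2$ paths. Its state is a point $x$ of the simplex $\Delta\subset\mathbb R^n$. After each round it observes a vector $\ell$ of path losses, normalized to lie in $L=[-1,1]^n$. We allow every loss sequence in $L$. Up to a common additive constant, all of them occur in one routing game: take $n$ disjoint paths, each sharing an edge of affine loss with a large population that has another route.

We write $|\cdot|$ for the Euclidean norm and $u$ for the barycenter of $\Delta$. Let $H=\{v:\sum_pv_p=0\}$, let $\Pi$ be the orthogonal projection on $H$, and let $B\subset L$ be the closed unit ball of $H$. Gradients of functions on $\Delta$ are taken in $H$. We fix $r\in(0,1/n)$ and write $\Delta_r=\{x\in\Delta:\min_px_p\ge r\}$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $n$ and $r$.

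### B. Regret

A trajectory $w$ with states $x^{(0)},\dots,x^{(t)}$ and losses $\ell^{(0)},\dots,\ell^{(t-1)}$ has $|w|=t$ steps and regret vector
$$\mathcal R(w)=\sum_{\tau<t}\left(\langle\ell^{(\tau)},x^{(\tau)}\rangle\mathbf 1-\ell^{(\tau)}\right).$$
Its regret against $y\in\Delta$ is $\langle y,\mathcal R(w)\rangle$.

**Definition 1** (Regret). *An update has regret at most $R$ at horizon $T$ if, from some initial state, all of its $T$-step trajectories satisfy $\max_p\mathcal R_p\le R$.*

Padding with zero losses gives the same bound for shorter trajectories. The best possible order is $R=\sqrt T$, see [4].

## II. MEMORYLESS DYNAMICS

Given a penalty $D\ge0$ with $D(x,x)=0$, the update of [10] is
$$x^+\in\arg\min_{y\in\Delta}\ \langle\ell,y\rangle+\tfrac1\eta D(y,x).\tag{1}$$
A *mirror map* is a continuous, strongly convex function $\psi$ on $\Delta$ that is differentiable on the relative interior. We write $M_\psi(x,\ell)$ for (1) with $\eta=1$ and the Bregman divergence $D_\psi$, see [2]. If $x$ and $x^+$ are interior, then
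$$x^+=M_\psi(x,\ell)\iff\nabla\psi(x^+)=\nabla\psi(x)-\Pi\ell.\tag{2}$$

The penalty $\frac12\|y-x\|_1^2$ has linear worst-case regret, whatever the learning rates. To see this, take $n=3$ and $\ell=(\pm1,\mp1,-\frac12)$, with the sign chosen so that $\ell_1x_1+\ell_2x_2\ge0$. The mass $x_3$ never increases, because sending the increase to the cheapest path instead lowers the loss without raising the penalty. So the regret against path 3 is at least $(1-x^{(0)}_3)T/2$, and we may label the paths so that $x^{(0)}_3\le\frac13$.

**Definition 2** (Rule). *A rule is a continuous map $\Phi:\Delta\times L\to\Delta$ such that*
$$\langle\ell,\Phi(x,\ell)-x\rangle\le0\quad\text{for all }x,\ell.\tag{3}$$
*Its trajectories obey $x^{(t+1)}=\Phi(x^{(t)},\ell^{(t)})$.*

Condition (3) is a weak, discrete form of Sandholm's positive correlation [11]. Hedge is a rule, and so is (1) for any continuous penalty with unique minimizers. A rule may be tuned to the horizon. Applying (3) to $s\ell$ and letting $s\downarrow0$ shows that $\Phi(x,0)=x$.

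**Definition 3** (Distance to mirror descent). *The distance $d_r(\Phi)$ is the infimum of the $\delta$ for which there exist a mirror map $\psi$ and a map $x\mapsto\hat x$ from $\Delta$ to its relative interior such that*

*(i) $|\hat x-x|\le\delta$ for all $x$;*

*(ii) for all $x\in\Delta_r$ and $\ell\in L$, there is $\hat\ell$ with $|\hat\ell-\ell|\le\delta$ and $\widehat{\Phi(x,\ell)}=M_\psi(\hat x,\hat\ell)$.*

Thus every trajectory in $\Delta_r$, however long, stays within $\delta$ of one fixed mirror descent whose losses are perturbed by at most $\delta$. Taking $\hat x=u$ and $\hat\ell=0$ gives the trivial bound $d_r\le\sqrt n$.

## III. RIGIDITY OF MIRROR DESCENT DYNAMICS

The idea is to record, for each state and each path, how much regret can still be extracted from the rule. This vector will be the dual variable of mirror descent. Set $\gamma=r/4$.

### A. Steering with a constant loss

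For $y\in\Delta$, $\ell\in B$ and real $s\ge0$, let $X_s(y,\ell)$ be the state reached from $y$ by $\lfloor s\rfloor$ steps with loss $\ell$, followed, if $s$ is not an integer, by one step with loss $(s-\lfloor s\rfloor)\ell$. It is continuous in $(s,\ell)$ because $\Phi(x,0)=x$. By (3), $\langle\ell,\cdot\rangle$ is nonincreasing along this trajectory.

**Lemma 1** (Exact steering). *Let $x\in\Delta_\gamma$, $y\in\Delta$, and let $1\le N\le N'$ be integers. Suppose that a trajectory from $y$ with $t$ steps has $\max_p\mathcal R_p<\gamma(t-1)$ whenever*

*(i) $t=N'$, or*

*(ii) $N\le t\le N'$ and the trajectory ends at $x$.*

*Then some $N$-step trajectory $w$ from $y$ to $x$ satisfies $\langle x,\mathcal R(w)\rangle\ge0$.*

*Proof.* Let $G_s(\ell)=x-X_s(y,\ell)\in H$. Take $\ell\in\partial B$, and let $p$ minimize $\ell_p$. Then
$$\langle\ell,x\rangle-\ell_p\ge\gamma\|\ell-\ell_p\mathbf 1\|_1\ge\gamma.$$
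If $\langle\ell,G_s(\ell)\rangle\le0$, every state $x'$ of the trajectory has $\langle\ell,x'\rangle\ge\langle\ell,x\rangle$. Hence $\mathcal R_p\ge\gamma s>\gamma(\lceil s\rceil-1)$.

By (i), therefore, $\langle\ell,G_{N'}(\ell)\rangle>0$ on $\partial B$, so $G_{N'}$ has Brouwer degree 1 at the origin. By (ii), $G_s$ has no zero on $\partial B$ for $s\in[N,N']$. The degree is invariant under such homotopies [6], so $G_N$ has a zero $\ell\in B$. Along the corresponding trajectory, every term $\langle\ell,x^{(\tau)}-x\rangle$ is nonnegative. ☐

### B. Recovering the dual variable

For the rest of this section, $\Phi$ has regret at most $R\ge1$ at horizon $T$. We set
$$\rho=R/T,\qquad\varepsilon=R^{4/3}/T\ge\rho,$$
and assume that $\varepsilon$ is below a sufficiently small constant.

Apply Lemma 1 with $N=N'=N_0:=\lceil R/\gamma\rceil+2$. Every point of $\Delta_\gamma$ is reached from the initial state in $N_0$ steps. So every point of $S=\Phi(\Delta_\gamma\times L)\supseteq\Delta_\gamma$ is reached in $N_0+1$ steps. Each step changes $\mathcal R_p$ by at most 2. Hence every trajectory that starts in $S$ and has at most $T/2$ steps satisfies
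$$\max_p\mathcal R_p\le A:=R+2N_0+2=O(R).\tag{4}$$

Call a trajectory *admissible* if it starts and ends in $S$ and its consecutive visits to $S$ are at most $T/4$ steps apart. Cut such a trajectory $w$ repeatedly, at the first visit to $S$ at least $T/4$ steps after the previous cut. Then (4) applies to each piece, and gives $\mathcal R_p(w)\le A+\sigma|w|$, where $\sigma=4A/T=O(\rho)$. For $y\in S$, define
$$V_p(y)=\sup\{\mathcal R_p(w)-\sigma|w|:\ w\text{ admissible, starting at }y\}\in[0,A],$$
where the empty trajectory is allowed. This is a version of Willems' available storage [15]; see [5] for the link between storage and regret. By concatenation, every admissible $w$ from $y$ to $x$ satisfies, coordinatewise,
$$V(x)\le V(y)-\mathcal R(w)+\sigma|w|\mathbf 1.\tag{5}$$

**Lemma 2** (The storage is almost a proper scoring rule). *Let $x\in\Delta_\gamma$, $y\in S$ and $\mu=\max_p(V_p(y)-V_p(x))_+$. Then*
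$$\langle x,V(x)-V(y)\rangle\le C\rho(1+\mu).$$

*Proof.* Let $N=\lceil2\mu/\gamma\rceil+3$ and $N'=\lceil2A/\gamma\rceil+3$. Since $\mu\le A$ and $\rho$ is small, we have $N\le N'\le T/4$ and $\sigma\le\gamma/2$. Condition (i) of Lemma 1 follows from (4). A trajectory as in (ii) is admissible, so (5) gives $\mathcal R_p\le\mu+\gamma t/2<\gamma(t-1)$.

Now apply (5) to the trajectory given by Lemma 1, and take the inner product with $x$. This yields $\langle x,V(x)-V(y)\rangle\le\sigma N$. ☐

**Lemma 3** (The storage accumulates the losses). *For $x\in\Delta_\gamma$, $\ell\in L$ and $x^+=\Phi(x,\ell)$,*
$$V(x^+)=V(x)+\ell-\langle\ell,x\rangle\mathbf 1+O(\rho).\tag{6}$$

*Proof.* By (5), $V(x^+)=V(x)+\ell-\langle\ell,x\rangle\mathbf 1+\sigma\mathbf 1-s$ for some vector $s\ge0$. Lemma 2 applies with $y=x^+$ and $\mu\le3$, and gives $\langle x,s\rangle-\sigma\le C\rho$. Finally, $\gamma\|s\|_1\le\langle x,s\rangle$. ☐

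**Lemma 4** (Steps are small). *We have $|\Phi(x,\ell)-x|=O(\rho)$ in each of the following cases: (i) $x\in\Delta_{2\gamma}$ and $\ell\in\frac12L$; (ii) $x\in\Delta_r$ and $\ell\in L$.*

*Proof.* Assume first that $x^+=\Phi(x,\ell)\in\Delta_\gamma$. Choose $v\in\frac12L$ with $\langle v,x-x^+\rangle=\frac12\|x-x^+\|_1$, and suppose that some $y\in S$ satisfies
$$V(y)=V(x)+\ell+v-\langle\ell+v,x\rangle\mathbf 1+O(\rho).\tag{7}$$
By (6), $V(y)-V(x^+)=v-\langle v,x\rangle\mathbf 1+O(\rho)$. Lemma 2 for the pair $(x^+,y)$ then gives $\langle v,x-x^+\rangle\le C\rho$, which is the claim.

In case (i), $y=\Phi(x,\ell+v)$ satisfies (7). To remove the assumption on $x^+$, consider the curve $s\mapsto\Phi(x,s\ell)$, $s\in[0,1]$. It starts at $x$, and it is within $O(\rho)$ of $x$ whenever it lies in $\Delta_\gamma$. So it never reaches the boundary of $\Delta_\gamma$.

In case (ii), obtain $y$ from $x$ by three steps with loss $(\ell+v)/3\in\frac12L$. By case (i), these steps stay within $O(\rho)$ of $x$, so (6) gives (7). The assumption on $x^+$ is removed as before. ☐

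### C. Constructing the mirror map

An exactly proper scoring rule is a subgradient of a convex function [12]. Here the error in Lemma 2 grows linearly with distance, so a small quadratic term absorbs it.

**Theorem 1** (Small regret forces mirror descent). *If a rule $\Phi$ has regret at most $R\ge1$ at horizon $T$, then*
$$d_r(\Phi)\le C\,R^{4/3}/T.$$
*When $R^{4/3}/T\le c$, one can moreover take $|\hat\ell-\ell|\le CR/T$ in Definition 3.*

*Proof.* By the trivial bound, we may assume that $\varepsilon$ is small. For $x,y\in\Delta_\gamma$, let
$$\theta(x)=-\Pi V(x),\qquad\beta(x,y)=\langle x,V(y)-V(x)\rangle.$$
With $e_p$ the $p$-th vertex of $\Delta$, we have $V_p(y)-V_p(x)=\beta(x,y)-\langle e_p-x,\theta(y)-\theta(x)\rangle$. So $\mu\le2|\theta(y)-\theta(x)|$ whenever $\beta(x,y)<0$, and Lemma 2 gives
$$\beta(x,y)\ge-C\rho\,(1+|\theta(y)-\theta(x)|).\tag{8}$$

Let $m=\lceil R^{1/3}\rceil$ and $\kappa=\varepsilon/R$. Then $m\rho\le2\varepsilon$, $\kappa\le\rho$ and $\rho^2/\kappa\le m^2\rho$. Define
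$$q(x)=\langle u,V(x)\rangle+\tfrac\kappa2|\theta(x)|^2,\qquad\xi(x)=x-u+\kappa\theta(x).$$
Expanding the square gives the identity
$$q(y)-q(x)-\langle\xi(x),\theta(y)-\theta(x)\rangle=\beta(x,y)+\tfrac\kappa2|\theta(y)-\theta(x)|^2.\tag{9}$$
By (8), the right side is at least $-C(\rho+\rho^2/\kappa)$, and it vanishes when $x=y$. Hence the convex Lipschitz function
$$F(\vartheta)=\sup_{x\in\Delta_\gamma}\big[q(x)+\langle\xi(x),\vartheta-\theta(x)\rangle\big],\qquad\vartheta\in H,$$
satisfies
$$F(\theta(y))=q(y)+O(m^2\rho)\quad\text{for all }y\in\Delta_\gamma.\tag{10}$$
Replace $F$ by its Moreau envelope with a small parameter, plus a small multiple of $|\vartheta|^2$. Since $\theta$ is bounded, (10) still holds. Now $F$ is strongly convex with Lipschitz gradient.

Fix $x\in\Delta_{3\gamma}$ and let $g=\nabla F(\theta(x))-\xi(x)$. We claim that $|g|=O(\varepsilon)$. If $g\ne0$, apply the loss $\ell=-g/(2|g|)$ for $m$ steps from $x$, and let $y$ be the final state. By Lemma 4, the trajectory stays within $O(m\rho)$ of $x$, hence in $\Delta_{2\gamma}$. Summing (6) gives
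$$\theta(y)-\theta(x)=-m\ell+O(m\rho),\qquad\beta(x,y)=\sum_{\tau<m}\langle\ell,x-x^{(\tau)}\rangle+O(m\rho)=O(m^2\rho).$$
By convexity of $F$, followed by (10) and (9),
$$\tfrac m4|g|\le\langle g,\theta(y)-\theta(x)\rangle\le\beta(x,y)+\tfrac\kappa2|\theta(y)-\theta(x)|^2+O(m^2\rho)=O(m^2\rho).$$
This proves the claim.

Let $\psi(x)=F^*(x-u)$, where $F^*$ is the convex conjugate. This function is strongly convex and differentiable. For $x\in\Delta_{3\gamma}$, set $\hat x=u+\nabla F(\theta(x))$. Since $\kappa|\theta(x)|=O(\varepsilon)$, we have $|\hat x-x|=O(\varepsilon)$. So $\hat x$ is interior, and $\nabla\psi(\hat x)=\theta(x)$. For other $x$, let $\hat x$ be any interior point within $\varepsilon$ of $x$.

If $x\in\Delta_r$ and $\ell\in L$, then $x^+=\Phi(x,\ell)\in\Delta_{3\gamma}$ by Lemma 4. Put $\hat\ell=\ell-\Pi\ell+\theta(x)-\theta(x^+)$. Then $\hat\ell=\ell+O(\rho)$ by (6), and $\widehat{x^+}=M_\psi(\hat x,\hat\ell)$ by (2). ☐

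In particular, suppose that the rules (1) obey a regret bound $O(1/\eta+\eta T)$, as in Theorem 1 of [10] with a constant learning rate. Taking $T\approx\eta^{-2}$ shows that their distance to mirror descent is at most a constant times $\eta^{2/3}$.

## IV. EXAMPLES AT AND BELOW THE THRESHOLD

Let $n\ge3$ and $r_0=1/n-r$, so that the points of $u+H$ within $r_0$ of $u$ lie in $\Delta_r$. Let $\nu=\Pi e_1/|\Pi e_1|$, let $H'$ be its orthogonal complement in $H$, and fix a unit vector $\nu'\in H'$.

Both examples move slowly along $\nu$, and their learning rate in $H'$ oscillates as they do so. Slow oscillation costs little regret. However, a single convex function can reproduce only a limited number of oscillations.

### A. An obstruction

**Lemma 5** (Bound on the number of oscillations). *There are absolute constants $c_0,C_0>0$ with the following property. Let $\eta,\lambda>0$, $m,P\ge1$ and $\alpha\in(0,1]$, with $\lambda+8\eta m\le r_0$. Let $z_0,\dots,z_N$ lie on $I=\{u+s\nu:|s|\le\lambda\}$. Suppose that a rule $\Phi$ satisfies:*

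*(i) $z_{j+1}=X_{t_j}(z_j,-\nu)$ for some $t_j\in[P,2P]$, along a trajectory in $I$;*

*(ii) $X_t(z_j,-v)=z_j+\nabla\varphi_j(tv)$ for all unit $v\in H'$ and $t\in[0,4m]$, where $\varphi_j:H'\to\mathbb R$ has $\varphi_j(0)=0$, $\nabla\varphi_j(0)=0$ and Hessian eigenvalues in $[\eta/2,2\eta]$;*

*(iii) the sequence $\varphi_j^*(\eta m\nu')+\varphi_j^*(-\eta m\nu')$ alternates between two values at least $\alpha\eta m^2$ apart.*

*If $d_r(\Phi)<\delta$ and $\delta+\eta\le c_0\alpha\eta m$, then*
$$\alpha N\,\frac{\eta m^2}{P}\le C_0\Big(\lambda+\delta+\frac{\eta m^2}{P}\Big).\tag{11}$$

*Proof.* All constants in this proof are absolute. Note that $\delta\le c_0$. Take $\psi$ and $\hat x$ from Definition 3, and let
$$h(x)=\nabla\psi(\hat x),\qquad F(\vartheta)=\max_{y\in\Delta}\,[\langle\vartheta,y-u\rangle-\psi(y)].$$
The function $F$ is convex and 1-Lipschitz, and $\hat x-u\in\partial F(h(x))$. Consider a step from $x\in\Delta_r$ with loss $\ell\in B$. By (2) and the subgradient inequalities at both ends,
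$$h(x^+)-h(x)=-\ell+O(\delta),\qquad F(h(x^+))-F(h(x))=-\langle\ell,x-u\rangle+O(\delta+|x^+-x|).\tag{12}$$

Write $h_j=h(z_j)=a_j\nu+b_j$ with $b_j\in H'$, and let $E=(\delta+\eta)m\le c_0\alpha\eta m^2$. The trajectories in (ii) lie in $\Delta_r$ and have steps of length at most $2\eta$. Summing (12) along them, and using that $F$ is 1-Lipschitz, we get
$$F(h_j+b)=F(h_j)+\varphi_j(b)+O(E)\quad\text{for }b\in H',\ |b|\le4m.\tag{13}$$

For $s\in\{0,\pm\eta m\nu'\}$, define
$$G_s(a)=\inf_{b\in H'}\,[F(a\nu+b)-\langle s,b\rangle].$$
This function is convex, and it is finite because $G_s\ge-\psi(u+s)$. The function $\varphi_j-\langle s,\cdot\rangle$ has its minimizer in $|b|\le2m$, and exceeds its minimum by at least $\eta m^2$ on $|b|=4m$. For small $c_0$, (13) and convexity therefore show that $F(h_j+b)-\langle s,b\rangle$ is minimized in $|b|\le4m$. Thus
$$G_s(a_j)=F(h_j)-\langle s,b_j\rangle-\varphi_j^*(s)+O(E),\tag{14}$$
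where $\varphi_j^*(0)=0$ and $0\le\varphi_j^*(s)\le\eta m^2$.

By (i) and (12), $a_{j+1}-a_j\in[P/2,3P]$ and $|b_{j+1}-b_j|=O(\delta P)$. The subgradients $\hat z_j-u$ have norm at most $\lambda+\delta$, so $|F(h_{j+1})-F(h_j)|=O((\lambda+\delta)P)$. By (14), the chord slopes of $G_s$ on the intervals $[a_j,a_{j+1}]$ are $O(\Lambda)$, where $\Lambda=\lambda+\delta+\eta m^2/P$. These slopes are nondecreasing in $j$, so their total variation is $O(\Lambda)$.

The same bound then holds for the total variation of the chord slopes of $W=2G_0-G_{\eta m\nu'}-G_{-\eta m\nu'}$. But by (14), $W(a_j)$ equals the sequence in (iii) up to $O(E)$. For small $c_0$, the $N$ chord slopes of $W$ therefore alternate in sign and have size at least $\alpha\eta m^2/(6P)$. Comparing the two bounds gives (11). ☐

We will use two elementary facts in both examples.

- (F1) If $\langle\nu,x^+-x\rangle>0$, then $x_1^+>0$, so $-\nu$ is a feasible direction at $x^+$.
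- (F2) A real sequence in an interval of length $M$, whose increments are bounded above by $s\ge0$, has total variation at most $2sT+M$ over $T$ steps.

### B. A quadratic penalty with regret $O(T^{3/4})$

**Theorem 2** (The exponent 3/4 is sharp). *Let $k=T^{1/4}$, and let $\Phi$ be the rule (1) with unit learning rate and*
$$D(y,x)=\frac{k^3}2\langle\nu,y-x\rangle^2+\frac k2\,\zeta(x)\,|y-x|^2,\qquad\zeta(x)=1+\sin^2\!\Big(\frac\pi2Kk\langle\nu,x\rangle\Big).$$
*For a suitable constant $K=K(n,r)$ and all large $T$, this rule has regret $O(T^{3/4})$ at horizon $T$, and $d_r(\Phi)\ge c$.*

*Proof.* With $v=x^+-x$, the optimality condition is
$$\big\langle\ell+k^3\langle\nu,v\rangle\nu+k\zeta(x)v,\ y-x^+\big\rangle\ge0\quad\text{for all }y\in\Delta.$$
Taking $y=x$ gives $|v|\le\sqrt n/k$. By (F1), $\langle\nu,v\rangle\le\sqrt n/k^3$. By (F2), the sequence $\langle\nu,x^{(t)}\rangle$ has total variation $O(k)$, so $\zeta(x^{(t)})$ has total variation $O(Kk^2)$.

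Expand the quadratic form with its weight frozen at $\zeta(x)$, and use $|y-x^+|^2\le2$. The optimality condition then yields
$$\langle\ell,x-y\rangle\le\frac nk+D(y,x)-D(y,x^+)+k\,|\zeta(x^+)-\zeta(x)|.$$
Summing over $T=k^4$ steps bounds the regret by $O(Kk^3)$.

We apply Lemma 5 with
$$\eta=\frac1k,\quad m=\frac{r_0k}{16},\quad\lambda=\frac{r_0}2,\quad P=\frac{k^2}K,\quad\alpha=1,\quad N=\lfloor\lambda Kk\rfloor,\quad z_j=u+\frac{j\nu}{Kk}.$$
Under the loss $-\nu$, the state moves along $I$ with speed between $1/(k^3+2k)$ and $1/k^3$. This gives (i). Condition (ii) holds with $\varphi_j(b)=\eta|b|^2/(2\zeta(z_j))$. The sequence in (iii) is $\zeta(z_j)\eta m^2$, and $\zeta(z_j)$ alternates between 1 and 2.

Let $\delta=c_0r_0/32$, so that $\delta+\eta\le c_0\eta m$ for large $T$. As $T\to\infty$, the left side of (11) tends to $K^2r_0^3/512$ and the right side tends to $C_0(\lambda+\delta)$. So (11) fails for large $K$, and $d_r(\Phi)\ge\delta$. ☐

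### C. Rules that attain the bound for every $R$

**Theorem 3** (The rate is sharp). *For all large $T$ and all $R\in[\sqrt T,T^{3/4}]$, there is a rule $\Phi$ with regret $O(R)$ at horizon $T$ and $d_r(\Phi)\ge cR^{4/3}/T$.*

*Proof.* Let $m=R^{1/3}$ and $\eta=r_0R/(16T)$. Then $8\eta m\le r_0/2$ and $1/\eta=O(R)$. Let $\alpha\le1/40$ be a small absolute constant. Let $\chi$ be the odd, continuous, piecewise linear function with slope $\chi_0=100\alpha^2\eta/m^2$ on $[-R,R]$ and slope $\eta$ elsewhere. For $\theta=a\nu+b$ with $b\in H'$, define
$$\omega(a,b)=\alpha\eta m^2\cos\frac{\pi a}{m^2}\,\cos\frac{\pi\langle\nu',b\rangle}m,\qquad\Xi(\theta)=\chi(a)\nu+\eta b+\nabla_b\,\omega(a,b).$$
We have $|\partial_a\omega|\le\eta$, $|\partial_a\nabla_b\omega|\le\sqrt{\chi_0\eta}$ and $\|\nabla_b^2\omega\|\le\eta/4$. So for $v=a'\nu+b'$, the Jacobian $J$ of $\Xi$ satisfies
$$\langle v,Jv\rangle\ge\tfrac12\chi'(a)\,a'^2+\tfrac\eta4|b'|^2,\qquad|Jv|^2\le13\eta\,\langle v,Jv\rangle.\tag{15}$$
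Thus $\Xi$ is Lipschitz and strongly monotone. It is therefore a bijection of $H$, and its inverse has the same two properties.

Put $\theta(x)=\Xi^{-1}(x-u)$, and define $x^+=\Phi(x,\ell)$ as the point of $\Delta$ such that
$$\langle\theta(x^+)-\theta(x)+\ell,\ y-x^+\rangle\ge0\quad\text{for all }y\in\Delta.\tag{16}$$
This strongly monotone variational inequality has a unique solution, which is continuous in $(x,\ell)$. Write $\theta=\theta(x)$ and $\theta^+=\theta(x^+)$. Integrating (15) along the segment between them, and taking $y=x$ in (16), gives
$$|x^+-x|^2\le13\eta\,\langle\theta^+-\theta,x^+-x\rangle\le13\eta\,\langle\ell,x-x^+\rangle.$$
So $\Phi$ is a rule, and its steps are $O(\eta)$.

We next bound the regret. On $\theta(\Delta)$ we have $|a|\le R+1/\eta$ and $|b|\le2/\eta$. By (F1) and (16), $a^+-a\le\sqrt n$. By (F2), $a$ has total variation $O(T)$. Fix $y\in\Delta$ and let
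$$Q(\theta)=\int_0^a\chi+\frac\eta2|b|^2+\omega(a,b)-\langle y-u,\theta\rangle.$$
Then $Q=O(R)$ on $\theta(\Delta)$, and $\nabla Q=\Xi+u-y+(\partial_a\omega)\nu$. Monotonicity of $\Xi$ and (16) give
$$Q(\theta^+)-Q(\theta)\le\langle x^+-y,\theta^+-\theta\rangle+\eta|a^+-a|\le\langle\ell,y-x^+\rangle+\eta|a^+-a|.$$
Summing, the regret against $y$ is $O(R+\eta T)=O(R)$.

Finally, we apply Lemma 5 with
$$P=m^2,\qquad N=\lfloor m\rfloor,\qquad\lambda=\chi_0R=100\alpha^2\eta m,\qquad z_j=u+\chi(jP)\nu.$$
Whenever $u+\Xi(\theta-\Pi\ell)\in\Delta$, the solution of (16) is $\theta^+=\theta-\Pi\ell$. This gives (i) with $t_j=P$, and (ii) with
$$\varphi_j(b)=\frac\eta2|b|^2+(-1)^j\alpha\eta m^2\Big(\cos\frac{\pi\langle\nu',b\rangle}m-1\Big).$$
Since $\nabla\varphi_j(\pm m\nu')=\pm\eta m\nu'$, we have $\varphi_j^*(\pm\eta m\nu')=\big(\frac12+2(-1)^j\alpha\big)\eta m^2$, which gives (iii).

Let $\delta=\alpha^2\eta m$. For small $\alpha$ and large $m$, we have $\delta+\eta\le c_0\alpha\eta m$. Inequality (11) reads $\alpha\lfloor m\rfloor\le C_0(101\alpha^2m+1)$, which is false for small $\alpha$ and large $m$. Hence $d_r(\Phi)\ge\delta=cR^{4/3}/T$. ☐

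## V. CONCLUSION

We showed that the Bregman assumption of [10] is asymptotically necessary for its regret bound. Among continuous memoryless rules satisfying (3), regret $o(T^{3/4})$ forces mirror descent. With three or more paths, the largest distance to mirror descent among rules with regret of order $R$ is $\Theta(R^{4/3}/T)$, from the optimal regret $\sqrt T$ up to $T^{3/4}$. At the upper end, the bound is attained by an update of the form (1).

These results concern rules that are fixed over the horizon, and they describe those rules away from the boundary of the simplex. We leave open the case of time-dependent rules, the dependence of the constants on $n$, and what remains true without condition (3).
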